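\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KLinf}{\mathrm{KL}_{\inf}}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Law of the Iterated Logarithm for $\KLinf$\\ over Arbitrary Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical $\KLinf$ is the basic statistic of nonparametric bandit algorithms and sequential tests. Its law of the iterated logarithm (LIL) is known for a constraint on a scalar mean. We prove it for convex classes of distributions with any number of constraints, finite or infinite, and without an entropy condition. If the statistic of a single observation is bounded, then $t\,\KLinf$ is $O(\log\log t)$ almost surely if and only if it is so in probability. If it is $o(\log\log t)$ in probability, the LIL constant is at most one, with equality when a nondegenerate constraint is active. These laws follow from a dimension-free, time-uniform concentration inequality whose only complexity term is the mean of the statistic itself. Its leading constant is one, and its second term has an exponent $2/3$ that cannot be improved. For unbounded classes we show that the mean no longer suffices, and we recover the same laws, with no envelope condition, by adding a Hellinger term to the statistic.
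\end{abstract}

\section{Introduction}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on a space $\cX$, let $\widehat P_t$ be their empirical law, and let $\cP$ be a convex set of probability measures containing $P$. We study
\[
Z_t:=t\,\KLinf(\widehat P_t,\cP),\qquad \KLinf(\nu,\cP):=\inf_{Q\in\cP}\KL(\nu\|Q).
\]
When $\cP$ consists of the laws on a compact interval whose mean is at least that of a nondegenerate $P$, \citet{RR} proved that $\limsup_t Z_t/\log\log t=1$ almost surely. They approximate $Z_t$ by a squared sample mean and apply the LIL of \citet{HW}, and they reach unbounded data by letting the interval grow with $t$. Their purpose was to find the limits of nonasymptotic concentration for $Z_t$, and they leave the case of several constraints open.

A general class has no such approximation. Infinitely many constraints may be active or nearly active, their variances may degenerate, and the relevant ones may change with $t$. We show that convexity alone can take its place, under a separability condition that holds for every weakly compact class.

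Suppose first that $Z_1\le\log B$ almost surely. Put $b:=(B-1)/\log B$ and $D_t:=\max_{s\le t}\Ebb Z_s$. Our first result is
\begin{equation}\label{eq:tail}
\Pbb\Big(Z_t>x+3(bD_t)^{1/3}x^{2/3}+4bD_t\Big)\le e^{-x}\qquad(x>0),
\end{equation}
together with a version that holds at all times, with $x=\log(1/\alpha)+\log\log(et)$. Any bound on the mean, however loose its constants, therefore yields a boundary with the sharp coefficient on both $\log(1/\alpha)$ and $\log\log t$. Gaussian concentration would suggest a second term of order $\sqrt{D_tx}$. That is false, and the order $D_t^{1/3}x^{2/3}$ is attained.

From \eqref{eq:tail} we obtain a necessary and sufficient condition for the bounded LIL, and the exact almost-sure envelope in two regimes. If $D_t\ll\log\log t$ and a nondegenerate constraint is active, then $\limsup Z_t/\log\log t=1$. If $D_t\gg\log\log t$, then $\limsup Z_t/D_t=1$.

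Without the bound on $Z_1$, it can happen that $\Ebb Z_t$ is bounded while $Z_t\ge\frac13\log t$ infinitely often. We show that this is ruled out once a Hellinger term is added to the dual form of $Z_t$. For the augmented statistic, the passage from probability to almost-sure bounds holds with no further assumption, and the constant is again one.

\paragraph{Related Work.}
The role of $\KLinf$ in bandits goes back to \citet{BK} and \citet{HT}. Regret bounds for mixtures of bets give time-uniform thresholds $\log(1/\alpha)+O(d\log t)$ for $d$ constraints \citep{AKJ,OJ,SA}. For a bounded scalar mean, \citet{OJ} and \citet{AR} obtain iterated-logarithm bounds. For one mean constraint at a fixed time, \citet{Ming} prove that $\Pbb(Z_t\ge x)\le e^{-x}$, which is sharper than \eqref{eq:tail} in that case. All of these arguments use a finite-dimensional family of bets. \citet{RRb} prove that power-one tests exist for weakly compact classes.

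Our model is the theorem of \citet{LT}, which reduces the LIL in a Banach space to moment conditions and a statement in probability, together with the concentration inequality of \citet{Tal}. Those results concern centered sums with a given variance bound. In $Z_t$ the summands are uncentered and unbounded below, and all variance scales compete. \citet{WS} handle such suprema by entropy and peeling, which loses the constant in the exponent. \citet{GM} bound exponential moments of such suprema for bounded losses through covering numbers and Rademacher complexity. Our main tool, Lemma~\ref{lem:thin}, is a non-Gaussian relative of the Tsirelson--Vitale inequality \citep{Vit}. Its proof replaces one coordinate at a time, as in the bound of \citet{HJ} on partition functions. The reverse martingale argument is from \citet{MR}, and the union bound over epochs is standard \citep{How}.

Section~\ref{sec:upper} proves the concentration inequality and Section~\ref{sec:lower} the exact laws. Section~\ref{sec:unb} treats unbounded classes. Appendix~\ref{app:proofs} holds the remaining proofs, Appendix~\ref{app:appl} gives two infinite-dimensional applications, and Appendix~\ref{app:tight} shows that the exponent $2/3$ is optimal.

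\section{A Nonasymptotic Upper Law for the Empirical $\KLinf$}\label{sec:upper}
Write $Qf=\int f\,dQ$, and assume that points of $\cX$ are measurable. An \emph{e-variable} is a measurable $E:\cX\to[0,\infty)$ with $QE\le1$ for all $Q\in\cP$. Our standing assumption is that
\begin{equation}\label{eq:dual}
Z_t=\sup_{E\in\cE}S_t(E),\qquad S_t(E):=\sum_{i=1}^t\log E(X_i),
\end{equation}
where $\cE$ is the convex hull of countably many e-variables, one of which is the constant $1$. We set $Z_0=0$ and $E_\theta:=1-\theta+\theta E$. The following standard duality shows that \eqref{eq:dual} is a mild requirement.

\begin{lemma}\label{lem:dual}
Every e-variable satisfies $S_t(E)\le Z_t$. A representation \eqref{eq:dual} exists if
\begin{enumerate}
\item[(a)] $\cX$ is Polish and $\cP$ is convex and weakly compact; or
\item[(b)] $\cP=\{Q:QE^{(k)}\le1\text{ for all }k\}$ for countably many functions $E^{(k)}\ge0$ with a common zero. In this case one may take $\cE=\operatorname{conv}\{1,E^{(1)},E^{(2)},\dots\}$.
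\end{enumerate}
\end{lemma}

Case (a) includes the sub-Gaussian class and the moment-bounded classes of heavy-tailed bandits. Our upper bounds use only that $\cE$ is convex, contains $1$ and has $PE\le1$. They therefore also apply to the log-likelihood ratio of a separable convex model containing $P$.

Every functional of $E$ that we maximize is lower semicontinuous in the mixing weights. All suprema thus reduce to countable ones and, by monotone convergence, may be bounded through finite subfamilies containing $1$. We use this without further comment.

\begin{theorem}\label{thm:conc}
Suppose that $Z_1\le\log B$ almost surely, where $B>1$. For all $n\ge1$ and $h\in(0,1)$,
\begin{equation}\label{eq:mgf}
\log\Ebb e^{hZ_n}\le\frac{h\,(B-1)}{(B^{1-h}-1)(1-\sqrt h)}\,D_n,
\end{equation}
and \eqref{eq:tail} holds. For $\alpha\in(0,1)$, put $x_t:=\log(1/\alpha)+\log\log(et)$ and $M_t:=1+bD_t$. Then, with an absolute constant $C$,
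\begin{equation}\label{eq:unif}
\boxed{\;\Pbb\Big(\exists t\ge1:\ Z_t>x_t+CM_t^{1/3}x_t^{2/3}+CM_t\Big)\le\alpha.\;}
\end{equation}
\end{theorem}

The idea is as follows. A large value of $Z_n$ comes from a sample that looks as though it were drawn from a tilted law. If the tilt is at least $\delta$ everywhere, that sample contains a typical $P$-sample of size about $\delta n$. The winning bet $E$, diluted to $E_\theta$, can earn only about $D_n$ on this subsample, and this limits what $E$ earned on the whole. The first lemma makes the comparison precise. Its functions $g_j$ are needed only in Section~\ref{sec:unb}.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\delta\in(0,1)$. For $j$ in a finite set, let $c_j\in\mathbb R$, let $f_j\ge\delta$ be bounded and measurable, and let $g_j\ge0$ be measurable. Let $N\sim\mathrm{Bin}(n,\delta)$, and let $\Xi$ be a Poisson process on $\cX\times(\delta/8,\infty)$ with intensity $nP(dx)\,d\tau$, with $N$, $\Xi$ and $(X_i)$ independent. Then
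\begin{multline*}
\log\Ebb\max_je^{c_j}\prod_{i=1}^n(f_j\vee g_j)(X_i)\\
\le\Ebb\max_j\Big\{c_j+\frac1\delta\sum_{i=1}^N\big(f_j(X_i)-1\big)+\frac{16}{1-\delta}\sum_{(x,\tau)\in\Xi}\log^+\frac{g_j(x)}\tau\Big\}.
\end{multline*}
\end{lemma}

The second lemma is a global inequality that replaces a Taylor expansion. The third passes from one time to many.

\begin{lemma}\label{lem:chord}
Let $h\in(0,1)$, $A>1$ and $\theta:=(A^{1-h}-1)/(A-1)$. The function $F(a):=1+\frac h\theta\log(1-\theta+\theta a)$ satisfies $F(a)\ge1-\sqrt h$ for $a\ge0$, and $F(a)\ge a^h$ for $0\le a\le A$.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $Y_t:=\sup_{E\in\cE}\{S_t(E)+t\,c(E)\}$, where $c\ge0$ is bounded and continuous in the mixing weights. For $h>0$,
\[
\Pbb\Big(\sup_{t\ge n}\tfrac nt\,Y_t>y\Big)\le e^{-hy}\,\Ebb e^{hY_n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
By \eqref{eq:dual} with $t=1$, every $E\in\cE$ is at most $B$, $P$-almost surely. Take $\theta$ and $F$ from Lemma~\ref{lem:chord} with $A=B$, and let $\delta=1-\sqrt h$. Apply Lemma~\ref{lem:thin} to the functions $f=F\circ E\ge E^h$, with $c=0$ and $g=0$. Since $E_\theta\in\cE$ and $N\le n$,
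\[
\log\Ebb e^{hZ_n}\le\frac h{\theta\delta}\,\Ebb\sup_ES_N(E_\theta)\le\frac h{\theta\delta}\,\Ebb Z_N\le\frac h{\theta\delta}\,D_n .
\]
This is \eqref{eq:mgf}.

Next, $\theta\ge(1-h)/b$ and $\delta\ge(1-h)/2$. Let $M\ge bD_n$ be positive and write $h=1/(1+s)$. By Lemma~\ref{lem:max}, with probability at least $1-e^{-x}$,
\[
\sup_{t\ge n}\tfrac nt Z_t\le\frac xh+\frac{2M}{(1-h)^2}=x+sx+2M\Big(1+\frac1s\Big)^2\le x+sx+\frac{4M}{s^2}+4M .
\]
The choice $s=2(M/x)^{1/3}$ gives
\begin{equation}\label{eq:epoch}
\Pbb\Big(\sup_{t\ge n}\tfrac ntZ_t>\Psi(x,M)\Big)\le e^{-x},\qquad\Psi(x,M):=x+3M^{1/3}x^{2/3}+4M .
\end{equation}
This contains \eqref{eq:tail}, the case $D_n=0$ being trivial.

For $j\ge0$ let $y_j:=1+\log((j+1)/\alpha)$ and $m_j:=\lceil y_j\rceil$. Apply \eqref{eq:epoch} with $x=y_j+3\log m_j$ and $M=M_n$ at the $m_j$ times $n=\lceil2^j(1+i/m_j)\rceil$, $0\le i<m_j$. The total probability of failure is at most
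\[
\sum_{j\ge0}\frac{\alpha}{e(j+1)m_j^2}\le\frac\alpha e\sum_{k\ge1}\frac1{k(1+\log k)^2}\le\alpha .
\]
Each $t\in[2^j,2^{j+1})$ satisfies $n\le t\le(1+1/m_j)n$ for one of these times. Outside the failure event,
\[
Z_t\le(1+1/m_j)\,\Psi(y_j+3\log m_j,\,M_t).
\]
Since $1\le y_j\le m_j$, $\log m_j\le Cy_j^{2/3}$, $y_j\le x_t+2$ and $M_t\ge1$, this proves \eqref{eq:unif}.
\end{proof}

\section{A Matching Lower Law and an Exact Criterion}\label{sec:lower}
Call $P$ a \emph{contact point} of $\cP$ if some e-variable has $PE=1$ and $0<\Var_PE<\infty$. This says that a nondegenerate constraint is active at $P$. A lower bound needs some such condition, because $Z_t$ can vanish for all large $t$ when $P$ is interior to $\cP$.

\begin{theorem}\label{thm:lil}
Suppose that $Z_1\le\log B$ almost surely for some $B>1$.
\begin{enumerate}
\item[(i)] Let $a_t\ge1+\log\log(et)$ be nondecreasing. The following are equivalent: $Z_t/a_t$ is bounded in probability; $\Ebb Z_t=O(a_t)$; $Z_t=O(a_t)$ almost surely.
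\item[(ii)] If $Z_t/\log\log t\to0$ in probability, then $\limsup_tZ_t/\log\log t\le1$ almost surely. If $P$ is also a contact point, then
\[
\boxed{\;\Pbb\Big(\limsup_{t\to\infty}\frac{t\,\KLinf(\widehat P_t,\cP)}{\log\log t}=1\Big)=1.\;}
\]
\item[(iii)] If $D_t/\log\log t\to\infty$, then $\limsup_tZ_t/D_t=1$ almost surely.
\end{enumerate}
\end{theorem}

For laws on $[0,1]$ with mean at least $\mu\in(0,1)$, Lemma~\ref{lem:dual}(b) applies with the single function $(1-x)/(1-\mu)$, and $\Ebb Z_t\le1$ by \citet{Ming}. Part (ii) then gives the compact-support theorem of \citet{RR}.

\begin{proof}
Integrating \eqref{eq:tail} gives, with $C_B$ depending only on $B$,
\begin{equation}\label{eq:second}
\Ebb Z_n^2\le C_B(1+D_n)^2 .
\end{equation}

(i) Suppose that $\Ebb Z_n/a_n$ is unbounded, and consider the times $n$ at which it sets a record. At such times $D_n=\Ebb Z_n$, because $a_t$ is nondecreasing. By \eqref{eq:second} and the Paley--Zygmund inequality, $\Pbb(Z_n\ge\Ebb Z_n/2)$ stays bounded away from zero along them. Hence $Z_n/a_n$ is not bounded in probability. So the first condition implies the second. The second gives $D_t=O(a_t)$, and then \eqref{eq:unif} gives the third, since $\alpha$ is arbitrary. The third clearly implies the first.

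(ii) Take $a_t=1+\log\log(et)$. By (i) and \eqref{eq:second}, $Z_t/a_t$ is bounded in $L^2$. It tends to zero in probability, so $\Ebb Z_t=o(a_t)$ and therefore $D_t=o(a_t)$. The upper bound now follows from \eqref{eq:unif}.

For the lower bound we use essentially the bet of \citet{RR}. This part does not need $Z_1$ to be bounded. Let $E$ witness contact, and put $\sigma^2=\Var_PE$, $Y_i=E(X_i)-1$ and $R_t=\sum_{i\le t}Y_i$. Let $\lambda_t=(R_t)_+/(t\sigma^2)$, which tends to zero almost surely. For $0\le\lambda<1$ and $z\ge-\lambda$, differentiation shows that $\log(1+z)\ge z-z^2/(2(1-\lambda))$. By Lemma~\ref{lem:dual} and the strong law, for large $t$,
\[
Z_t\ge S_t(E_{\lambda_t})\ge\lambda_tR_t-\frac{\lambda_t^2}{2(1-\lambda_t)}\sum_{i\le t}Y_i^2=(1+o(1))\frac{(R_t)_+^2}{2t\sigma^2}.
\]
The Hartman--Wintner law gives $\limsup Z_t/\log\log t\ge1$.

(iii) Fix $\varepsilon>0$. For $h$ small enough, the right side of \eqref{eq:mgf} is at most $h(1+\varepsilon)D_n$. Lemma~\ref{lem:max} gives
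\[
\Pbb\Big(\sup_{t\ge n}\tfrac ntZ_t>(1+2\varepsilon)D_n\Big)\le e^{-h\varepsilon D_n}.
\]
This is summable along $n_j=\lceil(1+\varepsilon)^j\rceil$, because $D_{n_j}/\log j\to\infty$. So $\limsup Z_t/D_t\le(1+\varepsilon)(1+2\varepsilon)$, and hence $\limsup Z_t/D_t\le1$, almost surely. On the other hand, $\Ebb Z_n=D_n$ infinitely often, and $Z_n/D_n$ is uniformly integrable for large $n$ by \eqref{eq:second}. The reverse Fatou lemma gives $\Ebb\limsup Z_n/D_n\ge1$, which forces equality.
\end{proof}

\section{Beyond the Bounded Case: No Envelope Condition}\label{sec:unb}
The bound on $Z_1$ cannot simply be dropped, even when the e-variables have a square-integrable envelope.

\begin{proposition}\label{prop:fail}
There are a class $\cP$ as in Lemma~\ref{lem:dual}(b) and $P\in\cP$ such that $\sup_{E\in\cE}E\in L^2(P)$ and $\sup_t\Ebb Z_t<\infty$, but almost surely $Z_t\ge\frac13\log t$ infinitely often.
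\end{proposition}

In this example some bets are very poor under $P$, yet lose nothing on the observed sample because they overfit it. They leave the typical value of $Z_t$ unchanged, but they give a free stake on a rare outcome. To detect them, define for $\kappa>0$
\[
H(E):=1-P\sqrt E,\qquad W_t^\kappa:=\sup_{E\in\cE}\big\{S_t(E)+\kappa\,t\,H(E)\big\}\ \ge Z_t .
\]
Here $\cE$ may be any family satisfying \eqref{eq:dual}. When $E$ is a likelihood ratio, $H(E)$ is the squared Hellinger distance. A bound $W_t^\kappa\le w$ implies both that $Z_t\le w$ and that every bet with $S_t(E)\ge0$ has $H(E)\le w/(\kappa t)$. These are the two usual conclusions of a rate-of-convergence argument for maximum likelihood. The next theorem shows that such a bound, holding with probability one half, is enough.

\begin{theorem}\label{thm:unb}
For every $h\in[\frac12,1)$ and $\kappa\in(0,1]$ there are $c,C>0$, depending only on $h$ and $\kappa$, such that for every class satisfying \eqref{eq:dual}, every $P\in\cP$ and every $n$,
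\begin{equation}\label{eq:unb}
\log\Ebb e^{hW_n^c}\le C\Big(1+\sup_{t\ge1}\,(1\wedge n/t)^{(1-h)/16}\med W_t^\kappa\Big),
\end{equation}
where $\med$ is the smallest median. Consequently:
\begin{enumerate}
\item[(i)] $W_t^\kappa=O(\log\log t)$ almost surely for some $\kappa>0$ if and only if $W_t^\kappa/\log\log t$ is bounded in probability for some $\kappa>0$.
\item[(ii)] If $W_t^\kappa/\log\log t\to0$ in probability for some $\kappa>0$, then
\[
\boxed{\;\Pbb\Big(\limsup_{t\to\infty}\frac{t\,\KLinf(\widehat P_t,\cP)}{\log\log t}\le1\Big)=1,\;}
\]
and the $\limsup$ equals $1$ if $P$ is a contact point.
\end{enumerate}
\end{theorem}

In particular, if $W_t^\kappa$ is merely tight, then $\sup_t\Ebb e^{hZ_t}<\infty$ for every $h<1$.

The proof is in Appendix~\ref{app:proofs}. Moderate values of $E$ are controlled by a smaller sample, as before. Large values are controlled by larger samples. If bets with large payoffs were often available, convexity would let us combine the winning bets of many independent blocks into one bet, and the statistic of the pooled sample would typically be large. This is why \eqref{eq:unb} involves times $t>n$.

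\section{Conclusion}
The constant one in the LIL for $\KLinf$ is a consequence of convexity and does not require finite dimension. When $Z_1$ is bounded, the behavior of $Z_t$ in probability determines whether it is almost surely $O(\log\log t)$, and its mean gives a sharp time-uniform boundary. In general the same role is played by $W_t^\kappa$.

Some questions remain. We do not identify the exact $\limsup$ when $D_t$ and $\log\log t$ are comparable. For unbounded classes our equivalence concerns $W_t^\kappa$, and it gives only a sufficient condition for $Z_t$. We have also not treated dependent data.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\nu=\sum_{j\le m}\nu_j\delta_{x_j}$, with distinct $x_j$ and $\nu_j>0$. If $E$ is an e-variable and $Q\in\cP$ has $\KL(\nu\|Q)<\infty$, then Jensen's inequality gives $\nu\log E-\KL(\nu\|Q)\le\log QE\le0$. This is the first claim.

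(a) Let $K$ be the closure of the convex set $\{(Q\{x_j\})_j:Q\in\cP\}$. For $\varepsilon>0$, let $q$ maximize $\sum_j\nu_j\log(q_j+\varepsilon)$ over $K$. First-order optimality gives $\sum_j\nu_j(Q\{x_j\}+\varepsilon)/(q_j+\varepsilon)\le1$ for all $Q\in\cP$. So
\begin{equation}\label{eq:Estar}
E^*:=\sum_j\frac{\nu_j}{q_j+\varepsilon}\one_{\{x_j\}}
\end{equation}
is an e-variable. Since $K$ is compact, $\nu\log E^*\uparrow\KLinf(\nu,\cP)$ as $\varepsilon\downarrow0$. So far we have used only the convexity of $\cP$.

For $k\ge1$, choose rationals $r_j\in[E^*(x_j),E^*(x_j)+1/k]$, and points $z_j$ within $1/k$ of $x_j$ from a fixed countable dense set. The functions $f_k:=\sum_jr_j\min\{1,(2-k\,d(\cdot,z_j))_+\}$ belong to a countable family that does not depend on $\nu$, and
\[
E^*\le f_k\le g_k:=\sum_j\big(E^*(x_j)+1/k\big)\one\{d(\cdot,x_j)\le3/k\}.
\]
The maps $Q\mapsto Qg_k$ are upper semicontinuous and decrease to $QE^*$. By compactness, $\max_{\cP}Qg_k\downarrow\max_\cP QE^*\le1$. The e-variables $f_k/\max\{1,\sup_\cP Qf_k\}$ therefore achieve at least $\nu\log E^*$ in the limit.

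(b) Let $K$ be the closure of $\{(E(x_j))_j:E\in\cE\}$. If $K$ is unbounded, the bets $E_{1/2}$ show that both sides of \eqref{eq:dual} are infinite. Otherwise let $e$ maximize $\sum_j\nu_j\log e_j$ over $K$. Then $e_j>0$, and $\sum_j\nu_jE(x_j)/e_j\le1$ for all $E\in\cE$, including $E=1$. Put mass $\nu_j/e_j$ at $x_j$, and the remaining mass at the common zero. The resulting $Q$ lies in $\cP$ and has $\KL(\nu\|Q)\le\sum_j\nu_j\log e_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
By monotone convergence we may assume that the $g_j$ are bounded. Let $\Xi_1$ be the Poisson process for $n=1$, and put $\zeta_j:=\sum_{(x,\tau)\in\Xi_1}\log^+(g_j(x)/\tau)$. Define a random vector $\xi$ by an independent coin toss. With probability $\delta$ it is $((f_j(X)-1)/\delta)_j$ with $X\sim P$, and otherwise it is $(16\zeta_j/(1-\delta))_j$. We first show that, for every vector $c$,
\begin{equation}\label{eq:one}
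\log P\Big[\max_je^{c_j}(f_j\vee g_j)\Big]\le\Ebb\max_j(c_j+\xi_j).
\end{equation}

By translation, assume that $\max_jc_j=0$. Put $u:=\max_je^{c_j}f_j\ge\delta$, $w:=\max_je^{c_j}g_j$ and $v:=P[w\one\{w>\delta\}]$. Since $u\vee w\le u+w\one\{w>\delta\}$, the left side of \eqref{eq:one} is at most
\begin{equation}\label{eq:split}
\log(Pu+v)\le\log(1+v)+\frac{Pu-1}{1+v}\le(Pu-1)+2\log(1+v).
\end{equation}
The last step uses $Pu\ge0$ and $v/(1+v)\le\log(1+v)$.

If $j$ attains $u(x)$, then $f_j(x)=e^{-c_j}u(x)\ge(1-c_j)u(x)\ge u(x)-\delta c_j$. Hence
\begin{equation}\label{eq:light}
Pu-1\le\delta\,\Ebb\max_j\{c_j+(f_j(X)-1)/\delta\}.
\end{equation}

For $0\le s\le\log(2+2v)$, the number of points of $\Xi_1$ with $w(x)/\tau>e^s$ is Poisson, with mean
\[
P(we^{-s}-\delta/8)_+\ge ve^{-s}-\tfrac\delta8P(w>\delta)\ge\frac v{2(1+v)}-\frac{1\wedge v}8\ge\frac v{4(1+v)} .
\]
Since $1-e^{-z}\ge4z/5$ for $0\le z\le1/4$, such a point exists with probability at least $v/(5(1+v))$. Integrating over $s$,
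\[
\Ebb\max_{\Xi_1}\log^+\frac{w(x)}\tau\ge\frac{v\log(2+2v)}{5(1+v)}\ge\frac{\log2}5\log(1+v)\ge\frac18\log(1+v).
\]
The middle step uses $v/(1+v)\ge L/(1+L)$ for $L=\log(1+v)$. The maximum on the left is at most $\max_j(c_j+\zeta_j)$. As $c_j\le0$, we conclude that
\[
2\log(1+v)\le16\,\Ebb\max_j(c_j+\zeta_j)\le(1-\delta)\,\Ebb\max_j\{c_j+16\zeta_j/(1-\delta)\}.
\]
Together with \eqref{eq:split} and \eqref{eq:light}, this proves \eqref{eq:one}.

Now let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of $(X_i)$, and set
\[
\Phi_k:=\Ebb_\xi\log\Ebb_X\exp\max_j\Big\{c_j+\sum_{i\le k}\log(f_j\vee g_j)(X_i)+\sum_{i>k}\xi_{i,j}\Big\}.
\]
Apply \eqref{eq:one} to $X_k$ with the other variables fixed. The functional $G\mapsto\log\Ebb_Xe^G$ is convex, so Jensen's inequality moves the resulting expectation over $\xi_k$ outside the logarithm. Thus $\Phi_k\le\Phi_{k-1}$, and $\Phi_n\le\Phi_0$. In $\Phi_0$, a binomial number $N$ of the $\xi_i$ are of the first kind. The others contribute $n-N$ independent copies of $\Xi_1$. Adding $N$ more copies only increases the sum, and produces a process $\Xi$ independent of $N$.
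\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
The line $1-\theta+\theta a$ meets the concave function $a^{1-h}$ at $1$ and at $A$. So it lies above that function on $[0,1]$ and below it on $[1,A]$, and $\theta\le1-h$. The derivative of $F(a)-a^h$ is $h\{(1-\theta+\theta a)^{-1}-a^{h-1}\}$. It is nonpositive on $(0,1]$ and nonnegative on $[1,A]$. Since $F(1)=1$, we get $F(a)\ge a^h$ on $[0,A]$. Finally, $-\log(1-\theta)/\theta$ increases in $\theta$, so
\[
F(a)\ge F(0)\ge1-\frac{h\log(1/h)}{1-h}\ge1-\sqrt h,
\]
by the inequality between the logarithmic and geometric means.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Assume that $\Ebb e^{hY_n}<\infty$. Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $X_1,\dots,X_t$. For $t\ge n$, $\widehat P_t$ is the average of the empirical laws of its subsamples of size $n$. A supremum of averages is at most the average of the suprema, so $(n/t)Y_t\le\Ebb[Y_n\mid\mathcal G_t]$. Hence $e^{h(n/t)Y_t}\le\Ebb[e^{hY_n}\mid\mathcal G_t]$. Apply Doob's inequality to this reverse martingale.
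\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $X=(U,K)$, where $U=(U_k)_{k\ge1}$ is a sequence of independent fair bits and $K$ is independent of $U$. Let $P(K=j)=2^{-j}/j$ for $j\ge j_0$, with the remaining mass at $K=0$. Put $Y:=2^{K/3}\one\{K\ne0\}$. Then $PY^2<\infty$, and we choose $j_0$ so that $PY\le1/8$. Define $\cP$ as in Lemma~\ref{lem:dual}(b), by the functions
\[
E^{(j,k)}:=U_k+Y\one\{K=j\},\qquad j\ge j_0,\quad k\le4^{2^j}.
\]
They vanish at $(0,0)$, have $P$-mean at most $5/8$, and are bounded by $1+Y$.

Fix $t$ and let $G:=\{K\ne0,\ 2^K>t/32\}$. Every $E\in\cE$ is at most $y+Y\one_G$, where $y$ is a convex combination of $1$ and the functions $U_k+Y$ with $k\le4^{t/32}$. Concavity of the logarithm and $y\ge0$ give $\log E\le y-1+(1+\log(1+Y))\one_G$. Therefore
\[
Z_t\le\max_{k\le4^{t/32}}\Big(\sum_{i\le t}U_{i,k}-\frac{3t}4\Big)_++\Big(\sum_{i\le t}Y_i-\frac t4\Big)_++\sum_{i\le t}\big(1+\log(1+Y_i)\big)\one_G(X_i).
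\]
The first term has mean at most $t\,4^{t/32}e^{-t/8}$, by Hoeffding's inequality. The second has mean at most $2\Var Y$, because $(z-a)_+\le z^2/(4a)$ for $a>0$. The third has mean at most $3t\sum_{2^j>t/32}2^{-j}\le192$. So $\Ebb Z_t$ is bounded.

The events $\{K_i=j\text{ for some }2^{j-1}<i\le2^j\}$ are independent, with probabilities at least $1-e^{-1/(2j)}$. Infinitely many of them occur, almost surely. For $t=2^j$, the probability that no $k\le4^t$ has $U_{1,k}=\dots=U_{t,k}=1$ is at most $\exp(-2^t)$, which is summable. Hence, for infinitely many $j$, some $k$ gives $Z_t\ge S_t(E^{(j,k)})\ge\log2^{j/3}=\frac13\log t$.
\end{proof}

We turn to Theorem~\ref{thm:unb}. The functional $H$ is convex, takes values in $[0,1]$ and has $H(1)=0$. Also $2H(E)=P(\sqrt E-1)^2+(1-PE)$, and $|\sqrt{E_\theta}-1|\ge\frac\theta2|\sqrt E-1|$ pointwise. Hence
\begin{equation}\label{eq:H}
P(\sqrt E-1)^2\le2H(E),\qquad H(E_\theta)\ge\theta^2H(E)/4 .
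\end{equation}
Fix $\kappa\in(0,1]$. For $A\ge7$, define the truncated statistic
\[
V_t^A:=\sup_{E\in\cE,\ E\ge1/2}\big\{S_t(E\wedge A)+\tfrac\kappa4\,tH(E)\big\}.
\]

\begin{lemma}\label{lem:med}
We have $\Ebb V_t^A\le C(1+\med W_t^\kappa)$, where $C$ depends only on $A$ and $\kappa$.
\end{lemma}

\begin{proof}
We use the following result of \citet[Theorem~1.1 and Corollary~1.1]{KR}. Let $T=\sup_\varphi\sum_{i\le t}(\varphi(X_i)-P\varphi)$ over a countable class with $|\varphi-P\varphi|\le L$, and let $v=t\sup_\varphi\Var_P\varphi+2L\,\Ebb T$. Then $\Var T\le v$, and $\Pbb(T\ge\Ebb T+y)\le\exp(-y^2/(2v+3Ly))$ for $y>0$.

Take $\varphi_E=\log(E\wedge A)$ for $E\ge1/2$, and $L=\log(2A)$. With $z=\sqrt E-1$ we have $\varphi_E^2\le8z^2$ and $\varphi_E\ge2z-3z^2$. By \eqref{eq:H} and Jensen's inequality,
\[
P\varphi_E^2\le16H(E),\qquad-8H(E)\le P\varphi_E\le0 .
\]
Let $m=1+\med W_t^\kappa$, assumed finite, and let $r_0=Km$ with $K\ge1$ to be chosen. Split the family into the core $\{\kappa tH<r_0\}$ and the shells $\{r\le\kappa tH<2r\}$, where $r=2^ir_0$ and $i\ge0$. Split each shell into at most $C$ cells, on each of which $tP\varphi_E$ lies in an interval $[\mu-r/8,\mu]$. In this proof $C$ does not depend on $K$.

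Consider $T$ for one cell, or for the core with $r=r_0$. With probability at least $1/2$,
\begin{equation}\label{eq:half}
S_t(E\wedge A)\le m-\kappa tH(E)\quad\text{for all }E,
\end{equation}
and on this event $T\le Cr$. Chebyshev's inequality gives $\Ebb T\le Cr+\sqrt{2v}$, while $v\le C(r+\Ebb T)$. Since $r\ge1$, it follows that $\Ebb T\le Cr$ and $v\le Cr$. The supremum defining $V_t^A$, restricted to the core, is nonnegative and at most $T+r_0/4$. Its mean is therefore at most $Cr_0$.

On a cell, \eqref{eq:half} gives the sharper bound $T\le m-r-\mu+r/8$. By Chebyshev's inequality again,
\[
\Ebb T+\mu\le m-7r/8+C\sqrt r\le-3r/4,
\]
once $K$ is large enough in terms of $A$ and $\kappa$. The supremum over the cell is at most $T+\mu+r/2\le T-\Ebb T-r/4$. By the tail bound, its positive part has mean at most $Ce^{-r/C}$. Summing over cells and shells finishes the proof.
\end{proof}

The next lemma controls large payoffs. Let $\Pi_s$ be a Poisson process with intensity $sP$, and write $\Pi_s(E>L)$ for the number of its points at which $E>L$. Let $m(s):=\Ebb V_N^7$, where $N$ is Poisson with mean $s$ and independent of the data.

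\begin{lemma}\label{lem:count}
For every integer $J\ge1$ and every $L\ge7J$,
\[
\Ebb\sup_{E\in\cE}\Big\{\Pi_s(E>L)-\frac{21Js}LH(E)\Big\}\le\frac{2\,m(Js)}J .
\]
\end{lemma}

\begin{proof}
First let $J=1$ and $L=7$. Put $\psi(a):=\log\frac{1+(a\wedge3)}2$ and $z:=\sqrt a-1$. For $a\le3$,
\[
\psi(a)\ge\frac{a-1}{a+1}=z-\frac{\sqrt a}{1+a}z^2\ge z-\frac{z^2}2 .
\]
The bound $\psi(a)\ge z-z^2/2$ also holds for $a>3$, since $\log2>1/2$. Thus $P\psi(E)\ge-2H(E)$ by \eqref{eq:H}.

Fix a finite ordered subfamily of $\cE$. For a point configuration $\pi$, let $E^\pi$ be the first maximizer of $\pi(E>7)-3sH(E)$. If $E^{\pi+\delta_x}(x)\le7$, then $E^{\pi+\delta_x}=E^\pi$. Indeed, removing $x$ leaves the score of that maximizer unchanged and raises no other score. The function $u:=\log2-\psi$ is nonnegative and vanishes on $[3,\infty)$, so $u(E^{\pi+\delta_x}(x))\le u(E^\pi(x))$ for all $\pi$ and $x$.

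Write $\Pi=\Pi_s$. The Mecke formula \citep[Theorem~4.1]{LP} states that $\Ebb\sum_{x\in\Pi}G(x,\Pi)=s\int\Ebb G(x,\Pi+\delta_x)\,P(dx)$ for $G\ge0$. It gives $\Ebb\sum_{x\in\Pi}u(E^\Pi(x))\le s\,\Ebb\,Pu(E^\Pi)$, that is,
\[
\Ebb\sum_{x\in\Pi}\psi(E^\Pi(x))\ge s\,\Ebb\,P\psi(E^\Pi)\ge-2s\,\Ebb H(E^\Pi).
\]
Since $\log(E_{1/2}\wedge7)\ge\psi(E)+(\log2)\one\{E>7\}$, we obtain
\[
m(s)\ge\Ebb\big[(\log2)\,\Pi(E^\Pi>7)-2sH(E^\Pi)\big]\ge(\log2)\,\Ebb\big[\Pi(E^\Pi>7)-3sH(E^\Pi)\big].
\]
This proves the special case.

In general, let $\Pi^1,\dots,\Pi^J$ be independent copies of $\Pi_s$, and let $\Pi_{Js}$ be their sum. Given $E^1,\dots,E^J\in\cE$, the function $E':=1-\frac{7J}L+\frac7L\sum_jE^j$ lies in $\cE$. It exceeds $7$ wherever some $E^j$ exceeds $L$, and $H(E')\le\frac7L\sum_jH(E^j)$ by convexity. Hence
\[
\sum_{j=1}^J\Big\{\Pi^j(E^j>L)-\frac{21Js}LH(E^j)\Big\}\le\Pi_{Js}(E'>7)-3JsH(E').
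\]
Take suprema and expectations, and apply the special case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
Let $\beta=(1-h)/16$, and let $R_n$ be the quantity in parentheses in \eqref{eq:unb}, assumed finite. Lemma~\ref{lem:med} and Jensen's inequality give
\begin{equation}\label{eq:growth}
\Ebb V_t^A\le C_{A,\kappa}R_n(1+t/n)^\beta,\qquad m(s)\le C_\kappa R_n(1+s/n)^\beta .
\end{equation}

\emph{Step 1: a bound with an offset.} Let $p\in[\frac14,1)$ satisfy $\eta:=1-p\ge8\beta$, and let $k_0\ge4$ be an integer. Put
\[
A=e^{k_0},\qquad\theta=\frac{A^\eta-1}{A-1}\le A^{-p}<\frac12,\qquad\delta=1-\sqrt p,\qquad w_k=\frac{16}{1-\delta}\Big(k+1+\log\frac8\delta\Big),
\]
\[
\rho=\frac{\kappa p\theta}{32},\qquad\gamma=115\sum_{k\ge k_0}w_ke^{-3\eta k/4}\le C_p\,k_0\,e^{-3\eta k_0/4}.
\]
We claim that, with $C$ depending only on $p$, $k_0$ and $\kappa$,
\begin{equation}\label{eq:offset}
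\log\Ebb\exp\sup_E\big\{pS_n(E)+(\rho-\gamma)nH(E)\big\}\le CR_n .
\end{equation}
Apply Lemma~\ref{lem:thin} with offsets $(\rho-\gamma)nH(E)$ and with
\[
f=1+\tfrac p\theta\log(E_\theta\wedge A),\qquad g=E^p\one\{E>A\}.
\]
By Lemma~\ref{lem:chord}, $f\ge\delta$ and $f\vee g\ge E^p$. So the left side of \eqref{eq:offset} is at most $\Ebb T_1+\Ebb T_2$, where
\begin{align*}
T_1&=\sup_E\Big\{\frac p{\theta\delta}S_N(E_\theta\wedge A)+\rho nH(E)\Big\},\\
T_2&=\sup_E\Big\{\frac{16}{1-\delta}\sum_{(x,\tau)\in\Xi}\one\{E(x)>A\}\log^+\frac{E(x)^p}\tau-\gamma nH(E)\Big\}.
\end{align*}

By \eqref{eq:H}, $\rho nH(E)\le\frac p{\theta\delta}\cdot\frac\kappa4\cdot\frac{\delta n}2H(E_\theta)$. Since $E_\theta\ge1/2$ and $H\le1$,
\[
T_1\le\frac p{\theta\delta}\big\{V_N^A+(\delta n/2-N)_+\big\}.
\]
Here $N\le n$ and $\Ebb(\delta n/2-N)_+\le\Var N/(2\delta n)\le1/2$. So $\Ebb T_1\le CR_n$ by \eqref{eq:growth}.

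For $T_2$, the points of $\Xi$ with $\tau\le e^{p(k+1)}$ project to a Poisson process $\Pi_{s_k}$ with $s_k\le ne^{p(k+1)}$. A point with $e^k<E(x)\le e^{k+1}$ contributes only if it belongs to this process, and then it contributes at most $w_k$. Hence
\[
T_2\le\sum_{k\ge k_0}w_k\sup_E\big\{\Pi_{s_k}(E>e^k)-115\,e^{-3\eta k/4}\,nH(E)\big\}.
\]
Use Lemma~\ref{lem:count} with $L=e^k$ and $J=\lceil e^{\eta k/4}\rceil$. For $k\ge4$ we have
\[
7J\le L,\qquad 21Js_k/L\le115\,ne^{-3\eta k/4},\qquad Js_k\le ne^{k+2}.
\]
By \eqref{eq:growth}, the $k$th supremum has mean at most $CR_ne^{\beta k-\eta k/4}\le CR_ne^{-\eta k/8}$. Summing gives $\Ebb T_2\le CR_n$, which proves \eqref{eq:offset}.

\emph{Step 2: making the offset positive.} First take $p=1/4$. Then $\rho\ge\kappa e^{-k_0/4}/256$, while $\gamma\le Ck_0e^{-9k_0/16}$. So $c_0:=\rho-\gamma>0$ for some $k_0$ depending only on $\kappa$.

Next take $p=(1+h)/2$, for which $\eta=8\beta$. Define $\lambda\in(0,1)$ by $h=\lambda/4+(1-\lambda)p$, and set $c:=\lambda c_0/2$. For this $p$, choose $k_0$ so large that $\gamma\le c$. For every $E$,
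\[
h\{S_n(E)+cnH(E)\}\le\lambda\big\{\tfrac14S_n(E)+c_0nH(E)\big\}+(1-\lambda)\big\{pS_n(E)-\gamma nH(E)\big\}.
\]
H\"older's inequality and the two instances of \eqref{eq:offset} give \eqref{eq:unb}.

\emph{Step 3: the almost-sure statements.} Suppose that $W_t^\kappa/\log\log t$ is bounded in probability. As $W_t^\kappa$ increases with $\kappa$, we may assume that $\kappa\le1$. We have $\sup_EE(X_1)<\infty$ almost surely, since otherwise the bets $E_{1/2}$ would give $\Pbb(W_t^\kappa=\infty)\to1$. So all the medians are finite, and they are $O(\log\log t)$. For $t\ge n\ge3$ we have $\log\log t\le\log\log n+\log(t/n)$, and hence $R_n=O(\log\log n)$. Under the hypothesis of (ii), the same argument gives $R_n=o(\log\log n)$.

Apply Lemma~\ref{lem:max} to $W^c$ at $n_j=\lceil(1+\varepsilon)^j\rceil$, with $hy=CR_{n_j}+(1+\varepsilon)\log j$. By the Borel--Cantelli lemma, almost surely
\[
\limsup_{t\to\infty}\frac{W_t^c}{\log\log t}\le\frac{1+\varepsilon}h\Big(1+\varepsilon+C\limsup_{n\to\infty}\frac{R_n}{\log\log n}\Big).
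\]
This proves the nontrivial direction of (i). For (ii), use $Z_t\le W_t^c$, and let $\varepsilon\downarrow0$ and $h\uparrow1$. The lower bound at a contact point was shown in the proof of Theorem~\ref{thm:lil}(ii).
\end{proof}

\section{Applications of Theorems~\ref{thm:conc} and~\ref{thm:unb}}\label{app:appl}
If $B$ and $D_t$ are bounded uniformly over $P\in\cP$, then \eqref{eq:unif} is a level-$\alpha$ sequential test of $\cP$. Our first example is a tolerance hypothesis for a mean in a Hilbert space, such as a kernel mean embedding. It has infinitely many constraints, and the boundary does not depend on the dimension.

\begin{corollary}\label{cor:hilbert}
Let $\cX$ be the closed unit ball of a separable Hilbert space, let $0<r<1$, and let $\cP=\{Q:\|\int x\,dQ\|\le r\}$. There is an absolute constant $C$ such that, for every $P\in\cP$,
\[
\Pbb\Big(\exists t:\ Z_t>x_t+Cr^{-1/3}x_t^{2/3}+C/r\Big)\le\alpha .
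\]
If the mean $\mu$ of $P$ has norm $r$ and $\Var\langle\mu,X_1\rangle>0$, then $\limsup Z_t/\log\log t=1$ almost surely.
\end{corollary}

\begin{proof}
The functions $E^\lambda(x):=1+\langle\lambda,x\rangle-r\|\lambda\|$, for $\|\lambda\|\le1/(1+r)$, are e-variables bounded by $2$. We first check that they give \eqref{eq:dual}. Take $E^*$ from \eqref{eq:Estar}. The convex set of pairs $(\int x\,dQ,\,y)$, with $Q$ any law on $\cX$ and $y\le QE^*$, is disjoint from the open convex set $\{(z,y):\|z\|<r,\ y>1\}$. A separating hyperplane cannot be vertical, because $z=0$ occurs in both sets. So $E^*\le a+\langle\lambda,\cdot\rangle$ on $\cX$, with $a+r\|\lambda\|\le1$. As $E^*\ge0$, we also have $a\ge\|\lambda\|$. Hence $E^*\le E^\lambda$ for an admissible $\lambda$. Thus \eqref{eq:dual} holds with a countable dense set of $\lambda$, and $B=2$.

It remains to bound the mean. Write $\mu=\|\mu\|u$ with $\|u\|=1$, and $\lambda=su+v$ with $v\perp u$. Put $Y=\langle u,X-\mu\rangle$ and $V=X-\langle u,X\rangle u$. Both are centered, with $|Y|\le2$ and $\|V\|\le1$. Then
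\[
E^\lambda-1=sY+w,\qquad w=\langle v,V\rangle-q,\qquad q=r\|\lambda\|-s\|\mu\|\in[\,r\|v\|^2/2,\ 2r\,].
\]
We have $w^2\le2\|v\|^2+2q^2\le8q/r$ and $(sY+w)^2\ge\frac r5s^2Y^2-\frac r4w^2$. Since $\log(1+z)\le z-z^2/4$ on $[-1,1]$,
\[
\log E^\lambda\le\Big(sY-\frac r{20}s^2Y^2\Big)+\Big(\langle v,V\rangle-\frac r4\|v\|^2\Big).
\]
Summed over the sample, the second bracket is at most $\|\sum_iV_i\|^2/(rt)$, which has mean at most $1/r$. The first bracket is at most $\frac{20}r\log(1+rsY/20)$, because $z-z^2\le\log(1+z)$ for $|z|\le1/2$.

\citet[Theorem~3.3]{Ming} show that $\Pbb(\sup_{0\le s\le1}\sum_i\log(1-s+s\xi_i)\ge x)\le e^{-x}$ for independent $\xi_i\ge0$ with means at most one. Apply this to $\xi_i=1+rY_i/20$ and to $\xi_i=1-rY_i/20$. The first bracket then contributes at most $40/r$ to the mean, so $\Ebb Z_t\le41/r$. Theorem~\ref{thm:conc} gives the first claim. Theorem~\ref{thm:lil}(ii) gives the second, with contact witnessed by $\lambda=u/(1+r)$.
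\end{proof}

The second application allows unbounded e-variables. Let $\mathbb G_t=\sqrt t(\widehat P_t-P)$, and consider the normalized scores
\[
\mathcal S:=\Big\{\frac{\sqrt E-1}{\sqrt{H(E)}}:\ E\in\cE,\ H(E)>0\Big\}.
\]

\begin{corollary}\label{cor:donsker}
Suppose that $\sup_{f\in\mathcal S}(\mathbb G_tf)_+=o(\sqrt{\log\log t})$ in probability, as holds when $\mathcal S$ is $P$-Donsker. Then $\limsup Z_t/\log\log t\le1$ almost surely, with equality at a contact point.
\end{corollary}

\begin{proof}
If $H(E)=0$, then $E=1$ almost surely. Otherwise let $f$ be the score of $E$. From $\log E\le2(\sqrt E-1)$,
\[
S_t(E)+tH(E)\le2\sqrt{tH(E)}\;\mathbb G_tf-tH(E)\le(\mathbb G_tf)_+^2 .
\]
So Theorem~\ref{thm:unb}(ii) applies with $\kappa=1$.
\end{proof}

The LIL for $\mathbb G_t$ itself requires an additional moment condition on the envelope of $\mathcal S$ \citep{LT}. The LIL for $\KLinf$ does not.

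\section{Is the Exponent $2/3$ Tight?}\label{app:tight}
It is, already on finite sample spaces with $B=2$.

\begin{proposition}\label{prop:tight}
For every $D\ge1$ and all large $n$, there are a convex class $\cP$, a law $P\in\cP$ and $x\in[n/4,n]$ such that $Z_1\le\log2$, $\sup_t\Ebb Z_t\le40D$, and
\[
\Pbb\Big(Z_n\ge x+\tfrac12D^{1/3}x^{2/3}\Big)\ge e^{-x}.
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor(Dn^2)^{1/3}\rfloor$ and $a=2k/n$, with $n$ so large that $a\le1/4$. On $\cX=\{\partial,0,1,\dots,2k\}$, let $P\{0\}=1/2$ and $P\{j\}=1/(4k)$ for $1\le j\le2k$. Define $\cP$ as in Lemma~\ref{lem:dual}(b), by the functions
\[
E^G:=(2-a)\one_{\{0\}}+2a\one_G,\qquad G\subset\{1,\dots,2k\},\quad|G|=k .
\]
They vanish at $\partial$, are bounded by $2$, and have $P$-mean one.

Let $\epsilon$ equal $1$ at $0$ and $-1$ elsewhere. On the support of $P$, every $E\in\cE$ has the form $1+sg$, with $s\in[0,1]$ and $g=(1-a)\epsilon+av$. Here $v(0)=0$, $|v|\le1$ and $\sum_jv(j)=0$. In particular $1/2\le|g|\le1$, and so
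\[
S_t(E)\le s\sum_ig(X_i)-\frac{s^2t}{16}\le\frac4t\Big(\sum_ig(X_i)\Big)^2 .
\]
Let $N_j$ count the observations equal to $j$. The Cauchy--Schwarz inequality gives $(\sum_iv(X_i))^2\le2k\sum_{j\ge1}(N_j-t/(4k))^2$, and the right side has mean at most $kt$. Hence $\Ebb Z_t\le8+8a^2k\le40D$ for every $t$.

Now consider the event that exactly $k$ of the first $n$ observations are nonzero. Write its probability $\binom nk2^{-n}$ as $e^{-x}$, and let $I:=(n-k)\log(2-a)+k\log a$. The standard entropy bounds on binomial coefficients give $I\le x\le I+\log(n+1)$. Also $I\ge n/4$, since $k\le n/8$, and $x\le n$. On this event some $G$ contains all the nonzero observations, so
\[
Z_n\ge S_n(E^G)=I+k\log2\ge x+k\log2-\log(n+1).
\]
For large $n$, the right side is at least $x+\frac12D^{1/3}n^{2/3}\ge x+\frac12D^{1/3}x^{2/3}$.
\end{proof}

\end{document}
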